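\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}

\title{Quasi-Polynomial Time Is Necessary and Sufficient for\\ Bandit Subset Selection Under Realized Quality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner buys one unit from each member of a subset of $n$ agents, and each unit is good with a probability that depends on its producer. The planner wants the most profitable subset whose fraction of good units reaches a threshold with a prescribed probability. Earlier work on this model constrains the expected fraction instead. We show that this substitution changes the complexity of the problem.

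With the expected fraction, regret $\tilde O(n\sqrt T)$ over $T$ rounds is attainable in polynomial time. With the realized fraction, the same regret is attainable in time $\exp(O(\ln^2(nT)))$. However, under the randomized Exponential Time Hypothesis (ETH), no polynomial-time algorithm has regret $\poly(n)\,T^{1-\eta}$ for any $\eta>0$.

The obstacle is present even for known qualities. Under ETH, accuracy $\epsilon$ cannot be reached in time $\exp((\ln(n/\epsilon))^{3/2-\eta})$. In particular, chance-constrained knapsack with $0/1$ item sizes has no fully polynomial approximation scheme, so the quasi-polynomial dependence on $1/\epsilon$ in De's scheme (SODA 2018) cannot be removed.
\end{abstract}

\section{Introduction}
A buyer who assembles a batch from many small producers is judged on the batch that arrives. A contract may require that 70\% of the units pass inspection, and a favourable expected pass rate is no defence when they do not. The buyer therefore needs to maximize profit while controlling the probability that the batch fails. Usually it must also learn how reliable the producers are by buying from them.

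Deva, Abhishek and Gujar \cite{DAG} model this as a combinatorial multi-armed bandit with Bernoulli qualities. They observe that a constraint on realized quality is hard to work with, and impose it on expected quality. Hoeffding's inequality then controls the realized quality, but only at a lower threshold. Their exact selection routine takes exponential time, and their fast greedy routine has no approximation guarantee. This leaves a basic question: can the planner learn efficiently under the realized constraint itself?

There are reasons to expect that it can. The failure probability of any subset is computable exactly in polynomial time. It is monotone and Lipschitz in the qualities. There is only one constraint, and the deterministic analogue is a knapsack problem, which has a fully polynomial approximation scheme (FPTAS). We show that the answer is nevertheless no.

Our results are as follows.
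\begin{itemize}
\item \textbf{No FPTAS.} Under ETH, no algorithm gets within $\epsilon$ of both the optimal utility and the allowed failure probability in time $\exp((\ln(n/\epsilon))^{3/2-\eta})$, for any $\eta>0$ (Theorem \ref{thm:hard}). This is the main result. It also holds for the Bernoulli stochastic knapsack problem of \cite{De}.
\item \textbf{No efficient learning at a polynomial rate.} Under randomized ETH, no polynomial-time learner has regret $\poly(n)\,T\exp(-(\ln T)^{2/3+\eta})$ (Theorem \ref{thm:learn}).
\item \textbf{Upper bounds of the same form.} Accuracy $\epsilon$ is attainable in time $\exp(O(\ln^2(n/\epsilon)))$. This gives regret $\tilde O(n\sqrt T)$ in quasi-polynomial time and $O(n^2Te^{-\sqrt{\ln T}})$ in polynomial time (Theorems \ref{thm:dp} and \ref{thm:ucb}).
\end{itemize}
Thus the best regret exponent in polynomial time is $1$, although $1/2$ is statistically attainable. As in \cite{De}, the allowed failure probability is part of the input. In our hard instances it is slightly below $1/2$.

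Section \ref{sec:related} reviews earlier work. Sections \ref{sec:known} and \ref{sec:unknown} give the algorithms for known and unknown qualities. Section \ref{sec:hard} proves the lower bounds, and Section \ref{sec:concl} lists what remains open.

\section{Related Work}\label{sec:related}
In chance-constrained knapsack, one maximizes profit subject to a bound on the probability that the selected independent sizes exceed a capacity. The problem was introduced by Kleinberg, Rabani and Tardos \cite{KRT}. The general approximation schemes of \cite{BGK,LY} enlarge the capacity, which corresponds to lowering the quality threshold here. Hardness results for related stochastic selection problems can be inherited from a deterministic problem, as in \cite{Liu}. That route is unavailable here, because deterministic knapsack has an FPTAS.

Sums of Bernoulli variables are approximately determined by a few moments \cite{DP} or a few Fourier coefficients \cite{DKS}. Our offline algorithm combines the latter idea with standard dynamic programming. Diakonikolas, Kane and Stewart \cite{DKS} also show that $\epsilon$-covers of these distributions have quasi-polynomial size. This limits algorithms that enumerate a cover, but does not give a lower bound for optimization.

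Our reduction passes through the moments subset sum problem, whose NP-hardness was studied by Gandikota, Ghazi and Grigorescu \cite{GGG}. We need a different construction, because our formula must be much longer than the bit length of any one moment.

On the learning side, we use the optimistic rule of Chen, Wang and Yuan \cite{CWY} in both the objective and the constraint. Our loss, in which good rounds cannot offset bad ones, follows the safe bandit literature \cite{CGS}. Jain et al.\ \cite{Jain} study cost minimization under a learned accuracy constraint.

The closest earlier result is that of De \cite{De}. For $0/1$ sizes he keeps the capacity exact, relaxes the overflow probability by $\epsilon$, and obtains running time $\poly(n)\,(1/\epsilon)^{O(\log^2(1/\epsilon))}$. He describes this scheme as nearly fully polynomial, and notes that he knows of no hardness beyond that of deterministic knapsack. Theorem \ref{thm:hard} shows that, under ETH, it cannot be made fully polynomial.

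\section{Subset Selection With Known Qualities}\label{sec:known}
\subsection{Model and Notations}
We use the model of \cite{DAG} with unit capacities and unit price.
\begin{enumerate}
\item Agent $i\in[n]$ has cost $c_i\in[0,1]$ and quality $q_i\in[0,1]$. Its unit is good ($Q_i=1$) with probability $q_i$ and bad ($Q_i=0$) otherwise, independently of the other units.
\item The utility of $S\subseteq[n]$ is $r(S)=\sum_{i\in S}r_i$, where $r_i=q_i-c_i$.
\item The \emph{risk} of $S$ at threshold $\alpha$ is $\rho(S)=\Pr\big(\sum_{i\in S}Q_i<\alpha|S|\big)$. In particular, $\rho(\emptyset)=0$.
\item For a risk level $\delta\in[0,1]$, let $\OPT=\max\{r(S):\rho(S)\le\delta\}$, attained by $S^\star$.
\item For $0<\epsilon\le 1/2$, an \emph{$\epsilon$-solution} is a set with $r(S)\ge\OPT-\epsilon$ and $\rho(S)\le\delta+\epsilon$.
\end{enumerate}
Inputs are rational, and running times omit factors polynomial in the input length. The risk of a given set can be computed exactly by expanding $\prod_{i\in S}(1-q_i+q_iX)$.

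\subsection{Fourier Dynamic Programming (FDP)}
Let $\mu_S$, $\sigma_S^2$ and $\phi_S$ be the mean, variance and characteristic function of $\sum_{i\in S}Q_i$. Put $\lambda=\ln(8n/\epsilon)$ and $\xi=e^{-4\lambda}/n$. For each $V\in\{0,\dots,n\}$, FDP does the following.
\begin{enumerate}
\item Set $M=\lceil10(\sqrt{V\lambda}+\lambda)\rceil$. The \emph{signature} of $S$ consists of $|S|$, $\mu_S$, $\sigma_S^2$ and $\phi_S(2\pi k/M)$ for the integers $|k|\le16\lambda$.
\item Start with the family $\{\emptyset\}$. For $i=1,\dots,n$, add $S\cup\{i\}$ for each $S$ in the family. Then compute signatures to precision $\xi/10$, divide signature space into cells of side $\xi$, and keep one set of largest utility in each cell.
\end{enumerate}
Among all surviving sets with risk at most $\delta+\epsilon$, FDP returns one of largest utility.

\begin{theorem}\label{thm:dp}
FDP runs in time $\exp(O(\ln^2(n/\epsilon)))$ and returns $S$ with $r(S)\ge\OPT$ and $\rho(S)\le\delta+\epsilon$.
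\end{theorem}
\begin{proof}
There are $(n/\epsilon)^{O(\lambda)}$ cells, which gives the running time. Take $V=\lceil\sigma^2_{S^\star}\rceil$. Adding the same agent to two sets does not increase any difference between their signatures. By induction, some survivor $S$ has $|S|=|S^\star|$ and $r(S)\ge\OPT$, with every signature entry within $2n\xi=2e^{-4\lambda}$ of that of $S^\star$.

We claim that $|\phi_S-\phi_{S^\star}|\le2e^{-4\lambda}$ at $2\pi k/M$ for all $|k|\le M/2$. If $V\le4\lambda$, all these frequencies are in the signature. Otherwise $M\le16\sqrt{V\lambda}$ and both variances are at least $V/2$. The identity $|1-q+qe^{\ii\theta}|^2=1-4q(1-q)\sin^2(\theta/2)$ gives $|\phi(\theta)|\le e^{-2\sigma^2\theta^2/\pi^2}$ on $[-\pi,\pi]$. For $|k|>16\lambda$, both characteristic functions therefore have modulus at most $e^{-k^2/(64\lambda)}\le e^{-4\lambda}$.

By Fourier inversion, the two counts taken modulo $M$ have total variation distance at most $Me^{-4\lambda}\le\epsilon/2$. By Bernstein's inequality, there is one interval of $M$ integers that contains each count except with probability $2e^{-\lambda}\le\epsilon/4$. Hence $|\rho(S)-\rho(S^\star)|\le\epsilon$.
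\end{proof}

\section{Subset Selection With Unknown Qualities}\label{sec:unknown}
\subsection{Additional Notations}
The planner now knows the costs, $\alpha$, $\delta$ and a horizon $T\ge2$, but not the qualities. In round $t$ it selects $S^t$ and observes a fresh unit from each selected agent. Its regret is
\[
Reg(T)=\mathbb E\sum_{t=1}^T\Big[\big(\OPT-r(S^t)\big)_++\big(\rho(S^t)-\delta\big)_+\Big].
\]
An infeasible round is charged for its excess risk, rather than the constant penalty used in \cite{DAG}. For comparison, the \emph{mean version} uses their constraint $\mu_S\ge\alpha|S|$. There the second term of the loss is $(\alpha-\mu_S/|S|)_+$, read as zero for the empty set.

\subsection{FDP-UCB and Its Regret}
Suppose that agent $i$ has been selected $w_i$ times, with empirical quality $\hat q_i$. Let $q_i^+=\min\{1,\hat q_i+\sqrt{2\ln(nT)/w_i}\}$, rounded up to a multiple of $1/T$, and let $q_i^+=1$ if $w_i=0$. In each round, FDP-UCB plays the output of FDP on the qualities $q^+$.

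\begin{theorem}\label{thm:ucb}
FDP-UCB has regret $\epsilon T+O(n\sqrt{T\ln(nT)})$. Consequently:
\begin{enumerate}
\item[(a)] regret $O(n\sqrt{T\ln(nT)})$ is attainable in time $\exp(O(\ln^2(nT)))$;
\item[(b)] regret $O(n^2Te^{-\sqrt{\ln T}})$ is attainable in time $\poly(n,T)$.
\end{enumerate}
In the mean version, regret $O(n\sqrt{T\ln(nT)})$ is attainable in time $\poly(n,T)$.
\end{theorem}
\begin{proof}
By Hoeffding's inequality, $0\le q_i^+-q_i\le2\sqrt{2\ln(nT)/w_i}+1/T$ holds throughout, except on an event of probability $2(nT)^{-3}$. That event contributes $O(1)$ regret. Raising one quality by $x$ raises utility by at most $x$ and, by coupling, lowers risk by at most $x$. Both changes are monotone. So $S^\star$ is feasible under $q^+$ with utility at least $\OPT$, and the loss in round $t$ is at most $\epsilon+2\sum_{i\in S^t}(q_i^+-q_i)$. Summing over the selections of each agent gives the bound.

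For (a), take $\epsilon=1/T$. For (b), take $\epsilon=e^{-\sqrt{\ln T}}$. If $n\le1/\epsilon$, FDP takes time $T^{O(1)}$. Otherwise, always playing $\emptyset$ loses at most $nT\le n^2T\epsilon$. For the mean version, keep only $(|S|,\mu_S)$ in the signature, return the best survivor with $\mu_S\ge(\alpha-\epsilon)|S|$, and take $\epsilon=1/T$.
\end{proof}

\section{Limits of Polynomial-Time Approaches}\label{sec:hard}
ETH states that 3-SAT needs time $2^{\Omega(\text{number of variables})}$. By the sparsification lemma \cite{IPZ}, it implies that formulas with $N$ clauses cannot be decided in time $2^{o(N)}$. Randomized ETH makes the same assertion about bounded-error algorithms.

In \emph{Bernoulli stochastic knapsack}, items have positive profits and independent sizes $X_i\in\{0,1\}$. One maximizes profit subject to $\Pr(\sum_{i\in S}X_i>C)\le\delta$, for a given capacity $C$.

\begin{theorem}\label{thm:hard}
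Fix a rational $\alpha\in[1/2,1)$ and $\eta>0$. Under ETH, no algorithm finds an $\epsilon$-solution in time $\exp((\ln(n/\epsilon))^{3/2-\eta})$. The same holds for Bernoulli stochastic knapsack, even if the algorithm may lose a factor $1-\epsilon$ in profit and overflow with probability $\delta+\epsilon$.
\end{theorem}

\begin{theorem}\label{thm:learn}
Fix $\alpha$ and $\eta$ as above. Under randomized ETH, no learner with running time $\poly(n,T)$ has regret at most $\poly(n)\,T\exp(-(\ln T)^{2/3+\eta})$ on all instances and horizons.
\end{theorem}

The reduction has two parts. First, we encode a formula of size $\ell^3$ in $O(\ell)$ power sums of integers with $O(\ell\ln\ell)$ bits. Second, we turn these integers into qualities so that any mismatch in the power sums causes a loss of at least $2^{-O(\ell^2\ln\ell)}$.

The difficulty in the second part is that the pass probability is concave in the odd power sums of the biases $2q_i-1$, but convex in the even ones. We use square roots of the integers to ensure that the odd power sums always dominate.

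\subsection{Encoding a Formula in Power Sums}
For a multiset $S$ of integers, write $M_k(S)=\sum_{u\in S}u^k$, with $M_0(S)=|S|$.

\begin{lemma}\label{lem:moments}
Given a 3-CNF formula with $N$ clauses, there are $\ell=\Theta(N^{1/3})$, $D=3\ell$, $K=20D$ and a power of two $B$ with $(2K)^K\le B\le2^{O(\ell\ln\ell)}$ for which the following holds. In time $\poly(B)$ one can construct multisets $A$ and $Z$, each of at most $B$ integers from $[0,B]$, such that $m=|Z|$ is even, $m\ge2K$, and:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, some $S\subseteq A$ has $M_k(S)=M_k(Z)$ for all $0\le k\le K$;
\item[(b)] if some $S\subseteq A$ has $M_k(S)=M_k(Z)$ for all $1\le k\le D$, the formula is satisfiable.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Exact cover.} We may assume that each variable occurs at most three times, by replacing its occurrences with copies joined in a cycle of implications. Let $E$ have one element for each variable, each clause and each occurrence. Define a family $\mathcal J$ with two kinds of sets:
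\begin{itemize}
\item for each variable and truth value, the variable together with the occurrences that this value makes false;
\item for each clause and each nonempty set of its occurrences, the clause together with that set.
\end{itemize}
An exact cover of $E$ chooses an assignment and leaves each clause a true occurrence. So one exists if and only if the formula is satisfiable. Each set has at most $4$ elements. Each element lies in at most $7$ sets and shares a set with at most $6$ other elements. Put $\ell=\lceil|E|^{1/3}\rceil$.

\emph{The integers.} Take the first $\ell+7$ primes above $K$. Let $P$ be their product and $p_{\max}$ the largest of them. Assign a prime $p(e)$ to each $e\in E$ so that no prime is used more than $\ell^2$ times and elements sharing a set get different primes. This can be done greedily, since at most $\ell+6$ primes are excluded at any step. Give the elements assigned to $p$ distinct labels
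\[
x_e=a+p^{\,j},\qquad a,j\in[\ell].
\]
For each $J\in\mathcal J$ and each singleton $J=\{e\}$, let $u_J$ be the least nonnegative integer with
\[
u_J\equiv x_e\pmod{p(e)^K}\ \text{ for }e\in J,\qquad u_J\equiv0\pmod p\ \text{ for all other }p\mid P.
\]
Then $u_J<PH$, where $H=p_{\max}^{4K}$. For $p\mid P$ and $1\le k\le K$,
\begin{equation}\label{eq:cong}
u_J^k\equiv\sum_{e\in J:\,p(e)=p}x_e^k\pmod{p^k}.
\end{equation}

Put $W=(|E|+1)2^{K+1}$. The multiset $A$ contains $u_J$ for each $J\in\mathcal J$, and $2W$ copies of $Pv$ for each $v\in\{0,\dots,H+K\}$. The multiset $Z$ contains $u_{\{e\}}$ for each $e\in E$, and $W$ copies of each such $Pv$. If $|Z|$ is odd, add one zero to both multisets. Since $P$, $H$ and $W$ are $2^{O(\ell\ln\ell)}$, a suitable $B$ exists.

\emph{Proof of (b).} Let $\nu_e+1$ be the number of sets $J\ni e$ whose number $u_J$ is selected in $S$, so that $|\nu_e|\le6$. The $k$th powers of the numbers $Pv$ vanish modulo $p^k$. By \eqref{eq:cong},
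\begin{equation}\label{eq:nu}
\sum_{e:\,p(e)=p}\nu_ex_e^k\equiv0\pmod{p^k}\qquad(1\le k\le D).
\end{equation}
Suppose that some element assigned to $p$ has $\nu_e\ne0$. Among such elements choose one whose label $a+p^j$ has the least $j$. Consider
\[
f(x)=x^{\ell+1}(x-a)\prod_{a'\in[\ell]\setminus\{a\}}(x-a')^2 .
\]
Its monomials have degrees between $\ell+1$ and $D$, so \eqref{eq:nu} shows that $p^{\ell+1}$ divides $\sum_{p(e)=p}\nu_ef(x_e)$. The $p$-adic valuation of $f(a'+p^{j'})$ is $j'$ when $a'=a$, and $2j'$ otherwise. Thus the chosen term has valuation $j\le\ell$, and every other nonzero term has larger valuation. This is a contradiction. So all $\nu_e$ vanish and the selected sets form an exact cover.

\emph{Proof of (a).} Let $\mathcal C$ be an exact cover. For polynomials $f$ of degree at most $K$, define
\[
\Psi(f)=\sum_{e\in E}f(u_{\{e\}}/P)-\sum_{J\in\mathcal C}f(u_J/P).
\]
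Say that $\omega(X)=\sum_{v=0}^{H+K}\omega_vX^v$ \emph{represents} $\Psi$ if $\sum_v\omega_vf(v)=\Psi(f)$ for all such $f$. It suffices to find a representation with integer coefficients $|\omega_v|\le W$. We then let $S$ consist of the $u_J$ with $J\in\mathcal C$, of $W+\omega_v$ copies of each $Pv$, and of the extra zero if there is one.

Let $s_k$ be the value of $\Psi$ on the polynomial $\binom yk$. By \eqref{eq:cong}, $\Psi(y^k)$ is an integer for $0\le k\le K$, so $k!\,s_k$ is an integer. A prime $p'\le K$ does not divide $P$. Hence each $u_J/P$ is a $p'$-adic integer, and so is $\binom{u_J/P}{k}$. It follows that $s_k$ is an integer.

Since $X^v=\sum_k\binom vk(X-1)^k$, a polynomial represents $\Psi$ exactly when it is congruent modulo $(X-1)^{K+1}$ to the integer polynomial
\[
\omega^0(X)=\sum_{k=0}^Ks_k(X-1)^k .
\]
There is also a representation $\omega^1$ with small real coefficients. To obtain it, replace each evaluation $f(y)$ in $\Psi$ by its Lagrange formula at the nodes $\lfloor y\rfloor,\dots,\lfloor y\rfloor+K$. The $j$th Lagrange weight has absolute value at most $\binom Kj$, and there are at most $2|E|$ evaluations. So the coefficients of $\omega^1$ are at most $|E|2^{K+1}$ in absolute value.

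Write $\omega^1-\omega^0=(X-1)^{K+1}g(X)$, and let $\lfloor g\rfloor$ be $g$ with its coefficients rounded down. Then $\omega=\omega^0+(X-1)^{K+1}\lfloor g\rfloor$ is an integer representation. Its coefficients differ from those of $\omega^1$ by at most $2^{K+1}$, so $|\omega_v|\le W$.
\end{proof}

\subsection{From Power Sums to Qualities}
Keep the notation of Lemma \ref{lem:moments}. Since $K\ge60$, a factor $B$ absorbs each numerical constant below. For an integer $u\in[0,B]$, define
\[
t_u=\sqrt{1+u/B^4}\in[1,1+B^{-3}],\qquad q_u=\frac{1+\beta t_u}2,\qquad\text{where }\gamma=B^{-10},\ \beta=\gamma\sqrt m .
\]
In this subsection, $S$ is a multiset of exactly $m$ such integers. Let $F(S)$ be the probability that at least $m/2$ units are good when the qualities are $(q_u)_{u\in S}$.

We express $F$ through a linear functional on power series. Let $\|g\|$ be the sum of the absolute values of the coefficients of $g(Y)$. This norm is submultiplicative. For independent uniform signs $\zeta_1,\dots,\zeta_m$, put
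\[
b_k=\mathbb E\big[\mathbf 1\{\zeta_1+\dots+\zeta_m\ge0\}\,\zeta_1\cdots\zeta_k\big].
\]
Define $\cL(Y^k)=m^{k/2}b_k$ for $k\le2K$ and $\cL(Y^k)=0$ for $k>2K$. Finally, let
\[
G_S(Y)=\prod_{u\in S}(1+\gamma t_uY).
\]

\begin{lemma}\label{lem:L}
The functional $\cL$ has the following properties.
\begin{enumerate}
\item[(a)] $|\cL(g)|\le B\|g\|$ for all $g$.
\item[(b)] $|F(S)-\cL(G_S)|\le B^{-16K}$.
\item[(c)] $\cL(g^2)\le-B^{-2}\|g\|^2$ for every odd real polynomial $g$ of degree at most $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Parseval's identity gives $\binom mkb_k^2\le1$. Since $\binom mk\ge(m/k)^k$, we get $m^{k/2}|b_k|\le(2K)^K\le B$ for $k\le2K$.

(b) Independent signs with means $\beta t_u$ have density $\prod_u(1+\beta t_u\zeta_u)$ with respect to uniform signs. Hence $F(S)=\sum_{k=0}^mb_k\beta^ke_k$, where $e_k\le(2m)^k$ is the $k$th elementary symmetric polynomial in $(t_u)_{u\in S}$. The terms with $k\le2K$ sum to $\cL(G_S)$. The rest sum to at most $B^{-16K}$ in absolute value, because $2m\beta\le B^{-8}$.

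(c) We have $\mathbf 1\{x\ge0\}=\frac12+\frac12\mathbf 1\{x=0\}+\frac12\operatorname{sign}x$. For even $k\ge2$, only the middle term contributes to $b_k$. Fourier inversion gives
\[
b_k=\frac1{4\pi}\int_{-\pi}^{\pi}(\ii\sin\theta)^k\cos^{m-k}\theta\,d\theta .
\]
The polynomial $g^2$ has only even powers, between $2$ and $2K\le m$, and $g$ is purely imaginary on the imaginary axis. Therefore
\[
-\cL(g^2)=\frac1{4\pi}\int_{-\pi}^{\pi}\cos^m\theta\,\big|g(\ii\sqrt m\tan\theta)\big|^2d\theta\ \ge\ \frac1{12\pi\sqrt m}\int_{-1}^1|g(\ii y)|^2dy .
\]
For the inequality, the integrand is nonnegative since $m$ is even. We substituted $y=\sqrt m\tan\theta$ and used $(1+1/m)^{m/2+1}\le3$.

By its three-term recurrence, the $k$th Legendre polynomial has coefficient norm at most $3^k$. Expanding $g(\ii y)/\ii$ in Legendre polynomials and applying Cauchy--Schwarz gives
\[
\|g\|^2\le(K+1)^29^K\int_{-1}^1|g(\ii y)|^2dy .
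\]
The claim follows from $12\pi(K+1)^29^K\le B$ and $\sqrt m\le B$.
\end{proof}

Put $\Delta_j=\sum_{u\in S}t_u^j-\sum_{u\in Z}t_u^j$, so that $\Delta_0=0$. The next lemma is the reason for the square roots. Its proof uses the classical Pad\'e approximation of $\sqrt{1+y}$ obtained by expanding a power of $\sqrt{1+y}-1$.

\begin{lemma}\label{lem:even}
For every even $j\ge2$, we have $|\Delta_j|\le2^{j+1}\max_{1\le i<j}|\Delta_i|$.
\end{lemma}
\begin{proof}
Since $t_u^2\in B^{-4}\mathbb Z$, either $\Delta_j=0$ or $|\Delta_j|\ge B^{-2j}$. In the second case,
\[
\Big|\sum_{i=1}^j(-1)^i\binom ji\Delta_i\Big|=\Big|\sum_{u\in S}(t_u-1)^j-\sum_{u\in Z}(t_u-1)^j\Big|\le B^{1-3j}\le\tfrac12|\Delta_j| .
\]
Separating the term $i=j$ gives the claim.
\end{proof}

We now choose utilities that cancel the first-order variation of $F$ around $Z$:
\[
r_u=\tfrac14-\cL\big(G_Z\cdot\ln(1+\gamma t_uY)\big),\qquad r(S)=\sum_{u\in S}r_u .
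\]
By Lemma \ref{lem:L}(a), $|r_u-\frac14|\le B^{-8}$.

\begin{lemma}\label{lem:gap}
Let $|S|=m$.
\begin{enumerate}
\item[(a)] If $M_k(S)=M_k(Z)$ for all $k\le K$, then $|F(S)-F(Z)|$ and $|r(S)-r(Z)|$ are at most $B^{-59D}$.
\item[(b)] If $M_k(S)\ne M_k(Z)$ for some $k\le D$, then $F(S)+r(S)\le F(Z)+r(Z)-B^{-52D}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h=\sum_{j\ge1}h_jY^j$, where $h_j=(-1)^{j-1}\gamma^j\Delta_j/j$. Then
\begin{equation}\label{eq:h}
G_S=G_Z\exp(h),\qquad r(S)-r(Z)=-\cL(G_Zh).
\end{equation}
We have $|\Delta_j|\le m2^j$, and both $\|h\|$ and $\|G_Z-1\|$ are at most $4m\gamma\le B^{-8}$.

(a) By Cauchy's estimate, the Taylor coefficients of $(1+y)^{j/2}$ are at most $2^j$ in absolute value. Expand $t_u^j$ in $y=u/B^4\le B^{-3}$. The terms of degree at most $K$ cancel in $\Delta_j$, so $|\Delta_j|\le4m2^jB^{-3K-3}$. Thus $\|h\|\le B^{-3K}=B^{-60D}$. Now $\|G_S-G_Z\|\le4\|h\|$ and $\|G_Zh\|\le2\|h\|$, so the claim follows from \eqref{eq:h} and Lemma \ref{lem:L}(a,b).

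(b) Take the least $k$ with $M_k(S)\ne M_k(Z)$. Then $\Delta_{2k}=B^{-4k}(M_k(S)-M_k(Z))$, and so
\begin{equation}\label{eq:low}
\|h\|\ge\gamma^{2k}B^{-4k}/(2k)\ge B^{-25D}.
\end{equation}
Let $g$ be the part of $h$ in odd degrees at most $K$. For even $j$, Lemma \ref{lem:even} gives $|h_j|\le2^{j+1}\gamma\|h\|$. So the even terms of degree at most $K$ have total norm at most $2^{K+2}\gamma\|h\|\le B^{-9}\|h\|$. The terms of degree above $K$ have norm at most $m(2\gamma)^K\le B^{-9K}$, which is at most $B^{-9}\|h\|$ by \eqref{eq:low}. Hence
\[
\|h-g\|\le B^{-8}\|h\|,\qquad \|g\|^2\ge\tfrac12\|h\|^2 .
\]
Next, write
\[
G_S-G_Z-G_Zh-\tfrac12g^2=G_Z\big(\exp(h)-1-h-\tfrac12h^2\big)+\tfrac12(G_Z-1)h^2+\tfrac12(h-g)(h+g).
\]
The right side has norm at most $2B^{-8}\|h\|^2$. By Lemma \ref{lem:L}(a,c) and \eqref{eq:low},
\[
\cL(G_S-G_Z-G_Zh)\le\big(-\tfrac14B^{-2}+2B^{-7}\big)\|h\|^2\le-B^{-3}\|h\|^2\le-B^{-51D}.
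\]
By \eqref{eq:h} and Lemma \ref{lem:L}(b), the left side is within $2B^{-16K}$ of $F(S)+r(S)-F(Z)-r(Z)$.
\end{proof}

\subsection{Proofs of the Lower Bounds}
\textbf{The instance.} For each $u\in A$, create an \emph{ordinary} agent with quality $q_u$ and cost $q_u-r_u\in[0,1]$. Add $n_1=\lceil(\alpha-\frac12)m/(1-\alpha)\rceil$ \emph{perfect} agents, with quality $1$ and cost $3/4$. This choice ensures that
\begin{equation}\label{eq:thr}
\frac{m-1}2<\alpha m-(1-\alpha)n_1\le\frac m2 .
\end{equation}
Set
\[
\epsilon=B^{-55D},\qquad\delta=1-F(Z)+\epsilon,\qquad z=r(Z)+n_1/4-\epsilon .
\]
Replace the qualities, the utilities, $\delta$ and $z$ by dyadic rationals with $O(D\ln B)$ bits, each within $B^{-60D}$ of its exact value. This takes time $\poly(B)$. It changes the risk and utility of each set by at most $B^{1-60D}$, which is too small to affect any comparison below. We have $n=O(B)$ and
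\begin{equation}\label{eq:size}
\ln(n/\epsilon)=O(\ell^2\ln\ell).
\end{equation}

\begin{lemma}\label{lem:red}
If the formula is satisfiable, then $\OPT\ge z$. Otherwise, no set has both risk at most $\delta+\epsilon$ and utility at least $z-\epsilon$.
\end{lemma}
\begin{proof}
Consider a set with $s$ ordinary and $s_1\le n_1$ perfect agents. It meets the threshold exactly when at least $\alpha s-(1-\alpha)s_1$ ordinary units are good. There are three cases.

\emph{Case 1: $s=m$ and $s_1=n_1$.} Let $S$ be the ordinary part. By \eqref{eq:thr}, the risk is $1-F(S)$. If the formula is satisfiable, Lemmas \ref{lem:moments}(a) and \ref{lem:gap}(a) give such a set with risk at most $\delta$ and utility at least $z$. This proves the first claim. If the formula is unsatisfiable, risk at most $\delta+\epsilon$ and utility at least $z-\epsilon$ would give
\[
F(S)+r(S)\ge F(Z)+r(Z)-5\epsilon .
\]
This contradicts Lemmas \ref{lem:moments}(b) and \ref{lem:gap}(b).

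\emph{Case 2: $s\le m$ and $s+s_1<m+n_1$.} The utility is at most $(m+n_1-1)/4+B^{-7}<z-1/8$.

\emph{Case 3: $s>m$.} By \eqref{eq:thr} and $\alpha\ge\frac12$, we have $\alpha s-(1-\alpha)s_1>(s-1)/2$. So meeting the threshold requires at least $s/2$ good ordinary units. Let $\pi_s=\Pr(\mathrm{Bin}(s,\frac12)=s/2)$. Since $\frac12\le q_u\le\frac12+\beta$, the set meets the threshold with probability at most $\frac12+\frac12\pi_s+B\beta$, whereas $F(Z)\ge\frac12+\frac12\pi_m$. Also $\pi_s\le\pi_m\frac{m+1}{m+2}$ and $\pi_m\ge\frac1{m+1}$. The risk therefore exceeds $1-F(Z)$ by at least $B^{-3}-B^{-8}>3\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
By Lemma \ref{lem:red}, an $\epsilon$-solution has utility at least $z-\epsilon$ if and only if the formula is satisfiable. By \eqref{eq:size}, the stated running time would decide satisfiability in time $2^{o(\ell^3)}=2^{o(N)}$.

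For stochastic knapsack, use the instance with $\alpha=\frac12$, which has no perfect agents. Take sizes $1-Q_u$, profits $r_u$ and capacity $m/2$. A set of $m$ items fits with probability $F(S)$. A smaller set has too little profit. A set of $s>m$ items fits only if at least $s/2$ of its units are good. So the three cases of Lemma \ref{lem:red} apply unchanged. Finally, the optimum is at most $n$, so relative error $\epsilon/n$ implies additive error $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:learn}]
Suppose that such a learner exists. Choose the least $T\ge2$ for which its regret bound on our instance is at most $\epsilon T/3$. By \eqref{eq:size},
\[
\ln T=O\big((\ell^2\ln\ell)^{1/(2/3+\eta)}\big)=o(\ell^3).
\]
Simulate the learner, compute the utility and risk of each set it plays, and accept if one has risk at most $\delta+\epsilon$ and utility at least $z-\epsilon$. This takes time $2^{o(N)}$. By Lemma \ref{lem:red}, an unsatisfiable formula is never accepted. By Markov's inequality, with probability at least $2/3$ some round has loss at most $\epsilon$. The set played in that round is an $\epsilon$-solution, so a satisfiable formula is then accepted.
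\end{proof}

\section{Conclusion and Future Work}\label{sec:concl}
Constraining realized rather than expected quality preserves $\sqrt T$ regret, but under randomized ETH it raises the time needed from polynomial to quasi-polynomial. The same construction rules out, under ETH, an FPTAS for Bernoulli stochastic knapsack.

Two questions remain. First, our bounds place the optimal power of $\ln(n/\epsilon)$ in the exponent between $3/2$ and $2$, and we do not determine it. Second, Lemma \ref{lem:L}(c) uses the symmetry of the binomial distribution about its median, so the hard instances have $\delta$ close to $1/2$. We do not know whether an FPTAS exists when $\delta$ is a fixed small constant.

\end{document}
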